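# An Angle-Splitting Criterion for Least Squares Covariance Adjustment on Tangle-Free Patterns with Random Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adjustment of a symmetric matrix to an $n\times n$ correlation matrix whose entries on the edges of a graph lie in given intervals. Convergence results for this problem usually assume that it is feasible. We determine when it is, under two hypotheses: every ball of radius $R$ in the graph contains at most one cycle, where $R/\log\log n\to\infty$, and the intervals carry independent random signs. The degrees and the intervals are otherwise arbitrary. With probability tending to one, and up to a factor $1+o(1)$ in the data, two conditions are necessary and sufficient. First, each cycle is feasible. Second, the arcsine of the distance from each interval to zero can be split between the ends of its edge so that the squared sines at each vertex sum to at most one. Sufficiency holds for all signs. For Erdős–Rényi patterns of every fixed average degree with independent, identically and symmetrically distributed bounded data, we obtain the sharp feasibility threshold and the limiting value of the signed Max-Cut semidefinite program.

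## 1. Introduction

Let $G=(V,E)$ be a simple graph on $n$ vertices, with a nonempty closed interval $J_e\subset\mathbb R$ on each edge. Single points and unbounded intervals are allowed. Our subject is the *least squares covariance adjustment problem*

$$\min_X\Big\{\tfrac12\|X-C\|_F^2 \;\Big|\; X\in S^n_+\cap S_B\Big\},\tag{1}$$

where $C$ is symmetric, $S^n_+$ is the positive semidefinite cone, and

$$S_B=\{X=X^T\mid X_{vv}=1\ (v\in V),\ X_{uv}\in J_{uv}\ (uv\in E)\}.$$

Dual, Newton and alternating direction methods (ADM) are available for (1) [1–4]. Xu, Zhang, Huang and Yang [1] proved that the proximal ADM converges for proximal parameters greater than $-1/2$, assuming Slater's condition. Their Example 11 has a few random constraints in each row. All its off-diagonal intervals contain zero, so the identity matrix is feasible. When prior knowledge forces correlations away from zero, feasibility is itself a semidefinite program. It is measured by

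$$\gamma(G,J)=1-\max_{X\in S_B}\lambda_{\min}(X).$$

Problem (1) is feasible exactly when $\gamma\le1$, and has a positive definite feasible point exactly when $\gamma<1$.

Explicit criteria are known for prescribed entries on chordal graphs [5], cycles [6] and series-parallel graphs [7]. Sparse random graphs of average degree greater than one belong to none of these classes. For constant negative entries on random regular and Erdős–Rényi graphs, the question is one of vector coloring, and the vector chromatic number has been located to within an additive constant [8, 9]. Max-Cut type semidefinite programs on Erdős–Rényi graphs are known to leading order in the degree [10], with bounds that do not meet at fixed degree [11]. For the dense graph $G(n,1/2)$, the sharp constant of the Lovász number was found recently [12].

The closest exact result is that of Musipatla, O'Donnell, Schramm and Wu [13]. They identify the semidefinite value of randomly signed lifts of a fixed finite template with the value of a program on an infinite graph. Their model includes neither Erdős–Rényi graphs nor freely varying weights.

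In this paper we give an explicit criterion that needs no regularity of the degrees or the data. Put $c_e=\operatorname{dist}(0,J_e)$. An *angle splitting* of $c\in[0,1]^E$ is a choice of $\alpha_{uv}\in[0,\pi/2]$ on the directed edges such that

$$\alpha_{uv}+\alpha_{vu}=\arcsin c_{uv}\quad(uv\in E),\qquad \sum_{v\sim u}\sin^2\alpha_{uv}\le1\quad(u\in V).\tag{2}$$

Let $\|c\|_G$ be the infimum of all $t>0$ for which $c/t$ has an angle splitting. Let $\gamma_{\rm cyc}$ be the largest value of $\gamma$ on a single cycle of $G$. Suppose that every ball of radius $R$ contains at most one cycle, that $R/\log\log n\to\infty$, and that the intervals are multiplied by independent uniform signs. We prove that, with probability tending to one,

$$\gamma=\max\big\{(1+o(1))\,\|c\|_G,\ \gamma_{\rm cyc}\big\}.\tag{3}$$

Thus, apart from the cycle conditions, the semidefinite constraint reduces to one scalar condition per edge and one per vertex.

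Several of our tools have precedents. Vectors built from nonbacktracking walks appear in [9, 11], and sine weights for regular graphs appear in [14]. Weighting a nonbacktracking matrix by a tree resolvent is an idea used in [15]. Lemma 6 extends a theorem of Mohanty, O'Donnell and Paredes [16], for unweighted regular graphs and radius $R\gg(\log\log n)^2$, and follows their trace method. Splittings into row and column parts describe bounded patterns of Schur multipliers up to constant factors [17], and (2) can be viewed as a sharp counterpart. A dual variational formula for the spectral radius of a covering tree is given in [18].

Section 2 collects the properties of angle splittings. Section 3 converts them into completions and dual certificates. Section 4 proves (3) and its consequences. Section 5 gives examples, and Section 6 concludes.

## 2. Angle Splittings

By considering $X-\lambda_{\min}(X)I$, we see that $\gamma(G,J)\le t$ exactly when there are vectors $x_v$ with

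$$\|x_v\|^2=t\quad(v\in V),\qquad \langle x_u,x_v\rangle\in J_{uv}\quad(uv\in E).\tag{4}$$

In particular, $\gamma\ge\gamma_{\rm cyc}$. A maximum over an empty set of cycles is taken to be zero.

Define
$$\Phi(a,b)=\sqrt{a(1-b)}+\sqrt{b(1-a)},\qquad a,b\in[0,1].$$
This function is concave, being a sum of geometric means of affine functions. It satisfies $\Phi(\sin^2\alpha,\sin^2\beta)=\sin(\alpha+\beta)$ for $\alpha,\beta\in[0,\pi/2]$.

An *allocation* is a family $a_{uv}\ge0$ on the directed edges with $\sum_{v\sim u}a_{uv}\le1$ for every $u$. Put

$$\mathcal A(G)=\{\rho\in\mathbb R^E\mid |\rho_{uv}|\le\Phi(a_{uv},a_{vu})\text{ on all edges, for some allocation }a\}.$$

This set is compact and convex, and has zero in its interior. It is also *solid*: changing signs or decreasing absolute values preserves membership.

If $|\rho_e|\le\sin(\alpha+\beta)$, we can decrease the two angles until their sum is $\arcsin|\rho_e|$. Hence $\rho\in\mathcal A(G)$ exactly when $|\rho|$ has an angle splitting, and $\|\cdot\|_G$ extends to the norm with unit ball $\mathcal A(G)$. For $w\ge0$ the dual norm is

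$$\Psi(w)=\max_a\sum_{uv\in E}w_{uv}\,\Phi(a_{uv},a_{vu}).$$

**Lemma 1.** *Let $D\ge1$, and suppose that every vertex set $U$ spans at most $D|U|$ edges. Then some allocation has $\Phi(a_{uv},a_{vu})\ge D^{-1/2}$ on every edge. Hence $\|\rho\|_G\le\sqrt D\,\|\rho\|_\infty$.*

*Proof.* By the max-flow min-cut theorem, each edge can divide a mass $1/D$ between its ends so that no vertex receives more than one. If $a+b\le1$, then $(1-a)(1-b)\ge ab$, and therefore $\Phi(a,b)^2\ge a+b$. □

We call $G$ *$R$-tangle-free* if every ball of radius $R$ induces a subgraph with at most one cycle. This property passes to subgraphs. A walk is *nonbacktracking* if no step reverses the preceding one.

Let $T$ be the universal cover of $G$, with one tree for each component. For a symmetric matrix $A$ supported on the edges of $G$, let $\tilde A$ be its lift to $\ell^2(T)$. For $s\in\{\pm1\}^E$, let $A_s$ have entries $s_{uv}A_{uv}$. Products such as $sc$ and $sJ$ are taken edge by edge.

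## 3. Converting Splittings to Completions and Certificates

Fix an integer $L\ge2$. Call a cycle *short* if its length is less than $2L$, and put
$$\kappa_L=\cos\frac{\pi}{L+1}.$$
Let $\Delta(v)\in[0,\infty]$ be the distance from $v$ to the union of the short cycles.

**Lemma 2.** *Let $\rho\in\mathcal A(G)$. There are unit vectors $x_v$, defined when $\Delta(v)\ge L$, such that $\langle x_u,x_v\rangle=\kappa_L\rho_{uv}$ on every edge between two such vertices.*

*Proof.* An angle splitting gives an allocation with $|\rho_{uv}|=\Phi(a_{uv},a_{vu})$ and $a_{uv}+a_{vu}\le1$. Attach a new path of length $L$ to each $v\in V$. Give its first outward edge the value $1-\sum_u a_{vu}$, its other outward edges the value one, and its inward edges the value zero.

For a nonbacktracking walk $W=(v_0,\dots,v_k)$ with $v_0\in V$ and $1\le k\le L$, put
$$p(W)=a_{v_0v_1}\prod_{i=1}^{k-1}\frac{a_{v_iv_{i+1}}}{1-a_{v_iv_{i-1}}}.$$
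We set $p(W)=0$ if some forward value $a_{v_iv_{i+1}}$ is zero; otherwise all denominators are positive. The factors are transition probabilities. Thus, for fixed $v_0$ and $k$, the numbers $p(W)$ sum to one, and the walks with first step $v_0v_1$ have total mass $a_{v_0v_1}$.

Let $\sigma(W)$ be the product of the signs of $\rho$ along $W$, counting new edges and zero entries as positive. The numbers $h_k=\sqrt{2/(L+1)}\sin(k\pi/(L+1))$ satisfy
$$\sum_{k=1}^Lh_k^2=1,\qquad\sum_{k=1}^{L-1}h_kh_{k+1}=\kappa_L.$$
Take orthonormal vectors $\mathbf e_f$ indexed by the directed edges, and define
$$x_v=\sum_{W\text{ from }v}h_{|W|}\,\sigma(W)\sqrt{p(W)}\;\mathbf e_{\operatorname{last}(W)},$$
where $\operatorname{last}(W)$ is the last directed edge of $W$.

Suppose that two walks from $v$ have the same last edge, and remove the last step of each. The union of the shortened walks has fewer than $2L$ edges and meets no short cycle, so it is a tree. The walks therefore coincide. This proves $\|x_v\|=1$.

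Now let $W$ start at $u$ and $W'$ at a neighbor $v$, with the same last edge. The shortened walks together with $uv$ again form a tree. Hence one of $W,W'$ is the other preceded by the edge between $u$ and $v$.

If $W=uW'$ and $a_{uv}>0$, then $p(W)=a_{uv}p(W')/(1-a_{vu})$. For each length, the walks $W'$ whose first step avoids $u$ have total mass $1-a_{vu}$. These pairs therefore contribute
$$\kappa_L\operatorname{sign}(\rho_{uv})\sqrt{a_{uv}(1-a_{vu})}$$
to $\langle x_u,x_v\rangle$, and this remains true when $a_{uv}=0$. The pairs $W'=vW$ contribute the other term of $\Phi$. □

Isolated short cycles can be inserted by a gradual rotation.

**Theorem 3.** *Let $G$ be $3L$-tangle-free. For arbitrary intervals,*
$$\gamma(G,J)\le\max\Big\{\kappa_L^{-2}\|c\|_G,\ \max_{Z\text{ short}}\gamma(Z,J)\Big\}.$$

*Proof.* Let $t>0$ be at least the right side, and let $b_e$ be the point of $J_e$ nearest to zero. Put $\varphi_v=\pi/2$ when $\Delta(v)\le L$ and $\varphi_v=0$ when $\Delta(v)\ge2L$, interpolating linearly in between. On every edge, $\cos(\varphi_u-\varphi_v)\ge\kappa_L$. By solidity, the vector
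$$\rho_{uv}=\frac{b_{uv}}{t\cos(\varphi_u-\varphi_v)}$$
lies in $\kappa_L\mathcal A(G)$. Lemma 2 gives unit vectors $x_v$, for $\Delta(v)\ge L$, with edge inner products $\rho_{uv}$.

Two distinct short cycles are at distance at least $4L$, since otherwise a ball of radius $3L$ would contain both. The vertices at distance less than $2L$ from one short cycle also lie in a ball of radius $3L$. Hence each component induced by $\{\Delta<2L\}$ consists of one short cycle with trees attached.

On that cycle, use (4) to choose unit vectors $x'_v$ with $t\langle x'_u,x'_v\rangle\in J_{uv}$. Extend them outward along the trees by
$$x'_v=\rho_{uv}x'_u+\sqrt{1-\rho_{uv}^2}\;\mathbf e_v,$$
where each $\mathbf e_v$ is a new orthogonal unit vector. Set
$$z_v=\sqrt t\,\big(\cos\varphi_v\,x_v\oplus\sin\varphi_v\,x'_v\big).$$
Any undefined vector in this formula has coefficient zero.

We have $\|z_v\|^2=t$, and the constraints on short cycles hold. On every other edge, $\langle z_u,z_v\rangle=t\rho_{uv}\cos(\varphi_u-\varphi_v)=b_{uv}$. This is (4). □

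The same function $\Phi$ also governs the dual side.

**Lemma 4.** *For every graph and every $w\ge0$, there is a symmetric nonnegative matrix $A$, supported on the edges, with $\|\tilde A\|\le1$ and the following property. For all signs $s$ and all vectors with $\|x_v\|^2=t$,*
$$\sum_{uv\in E}s_{uv}w_{uv}\langle x_u,x_v\rangle\le t\,\Psi(w)\,\lambda_{\max}(A_s).\tag{5}$$

*Proof.* Take countably many disjoint copies of $T$, and root each component. For a finitely supported real function $f$ on this forest, put
$$m_v(f)=\sum_{x\text{ over }v}f(x)^2,\qquad q_e(f)=\sum_{xy\text{ over }e}f(x)f(y).$$
The pairs $(m(f),q(f))$ form a convex cone, because functions can be placed on disjoint copies.

Suppose that $m(f)=\mathbf 1$. Let $a_{uv}$ be the sum of $f(x)^2$ over those $x$ above $u$ whose parent lies above $v$. Each vertex has at most one parent, so $a$ is an allocation.

The lifts of $uv$ match the vertices above $u$ with those above $v$. Divide these lifts into two classes according to which end is the parent. The Cauchy–Schwarz inequality on each class gives
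$$|q_{uv}(f)|\le\sqrt{a_{uv}(1-a_{vu})}+\sqrt{(1-a_{uv})a_{vu}}.$$
Thus $q(f)\in\mathcal A(G)$.

The function $g(m)=\sup\{\langle w,q(f)\rangle\mid m(f)=m\}$ is finite, nonnegative, concave and positively homogeneous on $\mathbb R_+^V$. We have just shown that $g(\mathbf 1)\le\Psi(w)$. By homogeneity, a supergradient $y$ of $g$ at $\mathbf 1$ satisfies
$$\sum_vy_v=g(\mathbf 1)\le\Psi(w),\qquad \langle w,q(f)\rangle\le\sum_vy_vm_v(f)\quad\text{for all }f.\tag{6}$$

Testing (6) on single vertices and edges shows that $y\ge0$, and that $y_uy_v>0$ whenever $w_{uv}>0$. Put $A_{uv}=w_{uv}/(2\sqrt{y_uy_v})$ on those edges and zero elsewhere. Then (6) gives $\tilde A\preceq I$. Since the entries are nonnegative, $\|\tilde A\|\le1$.

Finally, the left side of (5) equals $\sum_{u,v}(A_s)_{uv}\langle\sqrt{y_u}x_u,\sqrt{y_v}x_v\rangle$. This is at most $t\lambda_{\max}(A_s)\sum_vy_v$, and $\lambda_{\max}(A_s)\ge0$ because $A_s$ has trace zero. □

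## 4. Main Results

To use (5), we need a bound on $\lambda_{\max}(A_s)$ that is uniform in the weights. For $b\in(-1,1)^E$, let $H(b)$ be the matrix with entries
$$H(b)_{vv}=1+\sum_{u\sim v}\frac{b_{uv}^2}{1-b_{uv}^2},\qquad H(b)_{uv}=-\frac{b_{uv}}{1-b_{uv}^2}\quad(uv\in E),$$
and zeros elsewhere. For edge weights $r$, write $r(W)$ for their product along a walk $W$.

**Lemma 5.** *Let $A$ be symmetric, nonnegative and supported on the edges, with $\|\tilde A\|\le z<1$. Put $\theta=2z/(1+z)$. There are $r\in[0,\theta]^E$ and a positive diagonal matrix $D$ such that*
$$D(I-A_s)D=H(sr)\quad\text{for all }s.\tag{7}$$
*Moreover, the nonbacktracking walks of length $h$ from any fixed vertex satisfy*
$$\sum_Wr(W)^2\le(1-z)^{-2}\theta^{2h}.\tag{8}$$

*Proof.* Put $\Gamma=(I-\tilde A)^{-1}=\sum_{i\ge0}\tilde A^i$. Its entries are nonnegative, $1\le\Gamma_{xx}\le(1-z)^{-1}$, and $\Gamma\succeq(1+z)^{-1}I$.

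Let $D_{xx}=\Gamma_{xx}^{1/2}$ and $\Omega=D^{-1}\Gamma D^{-1}$. Then $\Omega$ has unit diagonal and $\Omega\succeq(1-\theta)I$. Hence its edge entries $r_{xy}=\Omega_{xy}$ lie in $[0,\theta]$. Both $D$ and $r$ are invariant under covering transformations, so they descend to $G$.

Delete an edge $xy$ of $T$, and let $T_y$ be the component containing $y$. For $v\notin T_y$, the restriction $g$ of $\Gamma\mathbf e_v$ to $T_y$ solves
$$(I-\tilde A)|_{T_y}\,g=\tilde A_{xy}\Gamma_{xv}\mathbf e_y.$$
The operator on the left is invertible. Thus $\Gamma_{yv}$ is a fixed multiple of $\Gamma_{xv}$. Taking $v=x$ identifies the multiple, and we obtain $\Omega_{yv}=r_{xy}\Omega_{xv}$.

On $T$ we have
$$(H(r)\Omega)_{xv}=\Omega_{xv}+\sum_{y\sim x}\frac{r_{xy}^2\Omega_{xv}-r_{xy}\Omega_{yv}}{1-r_{xy}^2}.$$
Let $x$ and $v$ lie in the same component. A neighbor $y$ farther from $v$ than $x$ contributes zero. If $x\ne v$, the unique nearer neighbor contributes $-\Omega_{xv}$. Hence $H(r)=\Omega^{-1}=D(I-\tilde A)D$ on $T$. Comparing entries and inserting signs proves (7).

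The walks in (8) correspond to the vertices at distance $h$ from a lift $x$ of the initial vertex. Since $D\succeq I$, the sum is at most
$$\Big\|\sum_{i\ge h}\tilde A^i\mathbf e_x\Big\|^2\le(1-z)^{-2}z^{2h},$$
and $z\le\theta$. □

We now impose the following hypothesis.

**(H)** *The graph $G=G_n$ has $n$ vertices and is $R_n$-tangle-free, where $R_n/\log\log n\to\infty$. The signs $s_e$ are independent and uniform.*

Weights and intervals may depend arbitrarily on $n$, but not on $s$.

**Lemma 6.** *Assume (H) and fix $z\in(0,1)$. Uniformly over the matrices $A$ of Lemma 5, we have $\lambda_{\max}(A_s)<1$ with probability tending to one.*

*Proof.* Define an operator on functions of directed edges by
$$(Nf)(u,v)=\sum_{w\sim v,\ w\ne u}s_{vw}r_{vw}f(v,w).$$

*Step 1: reduction to $N$.* Suppose that $H(sr)$ is not positive definite. Since $H(0)=I$, there are $t\in(0,1]$ and $x\ne0$ with $H(b)x=0$, where $b=tsr$. Put
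$$f(u,v)=\frac{x_v-b_{uv}x_u}{1-b_{uv}^2}.$$
The equation $H(b)x=0$ says that $\sum_{w\sim v}b_{vw}f(v,w)=x_v$. Hence $f\ne0$, and
$$t(Nf)(u,v)=x_v-b_{uv}f(v,u)=f(u,v).$$
So $N$ has the eigenvalue $1/t\ge1$. By (7) and Markov's inequality, it suffices to prove that $\mathbb E\|N^\ell\|_F^2\to0$ for $\ell=\lceil\log^2n\rceil$.

Expanding and averaging over the signs gives
$$\mathbb E\|N^\ell\|_F^2\le n\sum_{(W,W')}r(W)r(W').\tag{9}$$
Here $W,W'$ are nonbacktracking walks of length $\ell$, with the same initial vertex and the same final vertex, which together traverse each edge an even number of times. Their union $K$, rooted at the initial vertex, is connected. It has at most $\ell$ edges and at most two vertices of degree one.

*Step 2: small subgraphs.* Write $R=R_n$, so that $\log\ell=o(R)$. In a graph with at most one cycle, a nonbacktracking walk is determined by its endpoints, its length and its direction around the cycle. Thus $G$ has at most two such walks with given endpoints and a given length $h\le R$. Cutting walks into pieces of length at most $R$, we see that each rooted $K$ arises from at most
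$$(2\ell+2)^{2\lceil\ell/R\rceil}=e^{o(\ell)}$$
pairs.

A graph with $v$ vertices, minimum degree at least two and average degree $\delta$ has at least $v\delta(\delta-1)^{R-1}$ nonbacktracking walks of length $R$ [19]. Apply this to the 2-core, if nonempty, of any connected subgraph of $G$ with at most $\ell+1$ vertices. The core has at most $2v^2$ such walks, so
$$\delta-1\le(\ell+1)^{1/(R-1)}=1+o(1).$$
The subgraph has $1+v(\delta-2)/2$ edges outside a spanning tree. This number is therefore at most some $\chi=o(\ell)$, uniformly over all such subgraphs.

*Step 3: summation.* Choose a spanning tree of each $K$. It has at most $j=2\chi+2$ leaves. Step 2, applied to the subgraph of $G$ induced by its vertices, shows that a given tree arises from at most $2^\chi$ graphs $K$. If the tree has $k$ edges, then
$$r(W)r(W')\le\theta^{2\ell-2k}\prod_{e\text{ in the tree}}r_e^2.$$

A depth-first traversal decomposes the tree into at most $j$ paths, each starting at a vertex already visited. The shape of the tree is determined by at most $2j$ turning times among at most $2\ell$ steps. Hence there are at most $\sum_{i\le2j}\binom{2\ell}{i}=e^{o(\ell)}$ shapes.

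For a fixed shape, sum over the images of these paths in reverse order, using (8). The total of $\prod r_e^2$ over all embeddings is at most $n(1-z)^{-2j}\theta^{2k}$. Consequently (9) is at most
$$n^2\theta^{2\ell}e^{o(\ell)},$$
which tends to zero. □

We can now prove the criterion (3).

**Theorem 7.** *Assume (H). Let the intervals $J_e$ be arbitrary, put $c_e=\operatorname{dist}(0,J_e)$, and fix $\varepsilon\in(0,1)$. With probability tending to one, uniformly in the intervals,*
$$\max\{(1-\varepsilon)\|c\|_G,\gamma_{\rm cyc}\}\le\gamma(G,sJ)\le\max\{(1+\varepsilon)\|c\|_G,\gamma_{\rm cyc}\},$$
*where $\gamma_{\rm cyc}$ is computed for $sJ$. For large $n$, the upper bound holds for every $s$.*

*Proof.* The upper bound is Theorem 3 with $L$ large. We already know that $\gamma\ge\gamma_{\rm cyc}$.

For the remaining bound, reflect the intervals beforehand so that $J_e\subset[c_e,\infty)$ whenever $c_e>0$. This does not change the law of $sJ$. By duality and solidity, there is $w\ge0$, vanishing wherever $c$ does, with $\Psi(w)\le1$ and $\langle w,c\rangle=\|c\|_G$.

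Take $A$ from Lemma 4 and apply Lemma 6 to $(1-\varepsilon)A$. With probability tending to one, $\lambda_{\max}(A_s)\le(1-\varepsilon)^{-1}$. If the vectors $x_v$ satisfy (4) for $sJ$ with $t=\gamma(G,sJ)$, then (5) gives
$$\|c\|_G\le\sum_{uv\in E}s_{uv}w_{uv}\langle x_u,x_v\rangle\le\frac{\gamma(G,sJ)}{1-\varepsilon}.\qquad\square$$

For the worst choice of signs, the interlacing method of Marcus, Spielman and Srivastava [20] shows that the criterion is necessary on every graph.

**Theorem 8.** *For every graph and all intervals, $\max_s\gamma(G,sJ)\ge\|c\|_G$. If $G$ has girth at least $2L$, then also $\max_s\gamma(G,sJ)\le\|c\|_G/\kappa_L$.*

*Proof.* The second claim follows from Lemma 2, applied to the suitably scaled points of the intervals nearest to zero. For the first, take $A$ as in the preceding proof. It suffices to find signs with $\lambda_{\max}(A_s)\le1$.

For independent, finitely supported random vectors $\xi_i$, some outcome has $\lambda_{\max}(\sum\xi_i\xi_i^T)$ at most the largest root of the expected characteristic polynomial [20]. For large $M$, the matrix $A_s+MI$ has this form: use the vectors $\sqrt{A_{uv}}(\mathbf e_u+s_{uv}\mathbf e_v)$ and fixed multiples of the $\mathbf e_v$.

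The polynomial $m_G(x)=\mathbb E\det(xI-A_s)$ satisfies
$$m_G=x\,m_{G-v}-\sum_{u\sim v}A_{uv}^2\,m_{G-u-v}.$$
For $x>1$, induction identifies $m_G/m_{G-v}$ with the Schur complement at the root of $xI-\tilde A$, restricted to the tree of self-avoiding paths from $v$. That tree is a subtree of $T$, so the ratio is positive. The same holds in every induced subgraph. Hence $m_G$ has no root greater than one. □

Inconsistent prescribed entries can themselves be adjusted by least squares. Let $\mathcal E(G)\subset\mathbb R^E$ be the set of edge restrictions of correlation matrices, and let $P$ denote Euclidean projection. For an edge vector $c$, let $c^{(L)}$ be its restriction to the edges on cycles shorter than $2L$.

**Theorem 9.** *Assume (H), and let $w,c\in\mathbb R_+^E$. The following hold in probability.*

1. *If $\|w^{(L)}\|_1=o(\Psi(w))$ for each fixed $L$, then*
$$\max_{\rho\in\mathcal E(G)}\langle sw,\rho\rangle=(1+o(1))\Psi(w).$$
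2. *If $\|c^{(L)}\|_2=o(\|c\|_2)$ for each fixed $L$, then*
$$\|P_{\mathcal E(G)}(sc)-sP_{\mathcal A(G)}(c)\|_2=o(\|c\|_2).$$

*Proof.* Fix $L$ and $\varepsilon>0$. By Theorem 3, for large $n$ every vector in $\kappa_L^2\mathcal A(G)$ that vanishes on the short cycles belongs to $\mathcal E(G)$. Together with Lemmas 4 and 6, this shows that for any $w\ge0$, with probability tending to one,
$$\kappa_L^2\big(\Psi(w)-\|w^{(L)}\|_1\big)\le\max_{\rho\in\mathcal E(G)}\langle sw,\rho\rangle\le(1+\varepsilon)\Psi(w).\tag{10}$$
This proves the first claim.

For the second, put $p=P_{\mathcal A(G)}(c)$, $w=c-p$ and $x=sP_{\mathcal E(G)}(sc)$. Solidity gives $0\le p\le c$, and optimality gives $\Psi(w)=\langle w,p\rangle\le\|c\|_2^2$. By (10), $\langle w,x-p\rangle\le\varepsilon\|c\|_2^2$. Hence
$$\|x-c\|_2^2\ge\|x-p\|_2^2+\|w\|_2^2-2\varepsilon\|c\|_2^2.$$

On the other hand, $\kappa_L^2s(p-p^{(L)})\in\mathcal E(G)$. Therefore $\|x-c\|_2\le\|w\|_2+\eta$, where $\eta=(1-\kappa_L^2)\|c\|_2+\|c^{(L)}\|_2$. It follows that
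$$\|x-p\|_2^2\le2\varepsilon\|c\|_2^2+2\eta\|c\|_2+\eta^2.$$
Let $n\to\infty$, and then let $L\to\infty$ and $\varepsilon\to0$. □

Finally, let $G=G(n,d/n)$ with $d>0$ fixed. Let the intervals be independent copies of a random interval $J\subset[-1,1]$ that has the same law as $-J$.

Let $\mathbb T$ be the Galton–Watson tree with root $o$ and Poisson$(d)$ offspring. Mark its edges with independent copies $c_e$ of $\operatorname{dist}(0,J)$. A *rule* is a measurable function $a_{uv}=a(\mathbb T,u,v)$ of the isomorphism class of the marked tree with a distinguished directed edge, which is almost surely an allocation. Define
$$\tau=\inf\{t>0\mid\text{some rule has }c_{uv}\le t\,\Phi(a_{uv},a_{vu})\text{ on all edges almost surely}\},$$
$$\psi=\sup_{\text{rules}}\ \tfrac12\,\mathbb E\sum_{v\sim o}c_{ov}\Phi(a_{ov},a_{vo}).$$
Let $q_k$ be the probability that a $k$-cycle with independent copies of $J$ is infeasible.

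**Theorem 10.** *In this model $\tau<\infty$, and $\|c\|_G\to\tau$ in probability. Moreover:*

1. *If $\tau>1$, the probability that (1) is feasible tends to zero.*
2. *If $\tau<1$, it tends to $\exp\big(-\sum_{k\ge3}q_kd^k/(2k)\big)$, and only finitely many $q_k$ are nonzero.*
3. *For independent uniform signs, $n^{-1}\max_{\rho\in\mathcal E(G)}\langle sc,\rho\rangle\to\psi$ in probability.*

*Proof.* We use the following standard facts [21–23].

- With probability tending to one, $G$ is $\sqrt{\log n}$-tangle-free.
- For each $\delta>0$ there is $\eta>0$ such that, with probability tending to one, every set $U$ of at most $\eta n$ vertices spans at most $(1+\delta)|U|$ edges.
- The numbers of $k$-cycles converge jointly to independent Poisson variables with means $d^k/(2k)$.
- Vertex averages of bounded measurable functions of marked neighborhoods of fixed radius converge in probability to their expectations on $\mathbb T$. Also $|E|/n\to d/2$.
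- Local limits of finite marked graphs are unimodular. In particular, the edge measure $\nu=\mathbb E\sum_{v\sim o}\delta_{(\mathbb T,o,v)}$ is invariant under reversal, and a property that holds almost surely at the root holds almost surely at every vertex.

*Step 1: from graphs to rules.* Suppose that $\mathbb P(\|c\|_G\le t)$ does not tend to zero. Choose a subsequence of realizations that converges locally to $\mathbb T$, has $|E|/n\to d/2$, and satisfies $\|c\|_G\le t$. Mark each realization with an allocation witnessing this inequality. The marks lie in a compact set, so a further subsequence converges to $\mathbb T$ with a random allocation $b$ satisfying $c_{uv}\le t\Phi(b_{uv},b_{vu})$.

Let $a(\mathbb T,o,v)$ be the conditional expectation of $b_{ov}$ given $(\mathbb T,o,v)$, under the edge measure of this limit. Testing against nonnegative functions of $(\mathbb T,o)$ shows that $\sum_va_{ov}\le1$. Reversal invariance and Jensen's inequality give $c_{ov}\le t\Phi(a_{ov},a_{vo})$. Thus $\tau\le t$.

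The second fact, the edge count and Lemma 1 bound $\|c\|_G$ by a constant with probability tending to one. Hence $\tau<\infty$.

The same argument, applied to allocations attaining $\Psi(c)$, gives $\Psi(c)/n\le\psi+o(1)$ in probability. Here the convergence of $|E|/n$ makes the degrees uniformly integrable.

*Step 2: from rules to graphs.* Given a rule $a$, take its conditional expectation under $\nu$ with respect to the radius-$k$ neighborhood of the edge. Use the value zero on neighborhoods that are not trees. At each vertex, divide the outgoing values by their sum if it exceeds one.

The resulting local function $a^k$ is an allocation on every marked graph. By martingale convergence, $a^k\to a$ on all edges of $\mathbb T$ almost surely. Applying $a^k$ to $G$ gives $\Psi(c)/n\ge\psi-o(1)$ in probability. The third claim now follows from (10).

*Step 3: repairing the exceptional edges.* Fix $t'>t>\tau$ and a rule admissible for $t$. Since $\Phi\le1$, all marks satisfy $c_e\le t$ almost surely. Define $\delta$ by $\sqrt{1+\delta}=t'/t$, take the corresponding $\eta$, and fix an integer $M$.

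Call an edge *bad* if $c_{uv}>t'\Phi(a^k_{uv},a^k_{vu})$. Almost surely, each edge of $\mathbb T$ is bad for only finitely many $k$. Let $B$ be the set of endpoints of bad edges in $G$, and let $U$ be the set of vertices within distance $M$ of $B$. For a sufficiently large fixed $k$, we have $|U|\le\eta n$ with probability tending to one.

Lemma 1 then gives an allocation $a'$ on $G[U]$ with $t'\Phi(a'_{uv},a'_{vu})\ge t\ge c_{uv}$. Extend it by zero, and define the allocation
$$a''_{uv}=(1-\zeta_u)a^k_{uv}+\zeta_ua'_{uv},\qquad \zeta_u=\max\{0,1-\operatorname{dist}(u,B)/M\}.$$

The inequality $c_{uv}\le t'\Phi(a''_{uv},a''_{vu})$ holds on bad edges, where $a''=a'$. It also holds on edges outside $G[U]$, where $a''=a^k$. On each remaining edge, both $a^k$ and $a'$ satisfy it. Concavity, together with $|\zeta_u-\zeta_v|\le1/M$ and $|\Phi(a,b)-\Phi(a,b')|\le2\sqrt{|b-b'|}$, gives
$$c_{uv}/t'\le\Phi(a''_{uv},a''_{vu})+2/\sqrt M$$
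on these edges. The error is supported on $G[U]$, so Lemma 1 and the triangle inequality yield
$$\|c\|_G\le t'\Big(1+2\sqrt{(1+\delta)/M}\Big).$$
Let $M\to\infty$ and $t'\downarrow\tau$. With Step 1, this proves $\|c\|_G\to\tau$.

*Step 4: feasibility.* Independent reflections do not change the law of the intervals, so Theorem 7 proves the first claim.

If $\tau<1$, fix $L$ with $\kappa_L^2>\tau$. By Theorem 3, with probability tending to one, (1) is feasible exactly when every cycle shorter than $2L$ is feasible. These cycles are disjoint with probability tending to one. The number of infeasible ones is therefore asymptotically Poisson with mean $\sum_{3\le k<2L}q_kd^k/(2k)$.

Finally, $c_e\le\tau$ almost surely. Lemma 1 and Theorem 8, applied to a single cycle, give $q_k=0$ for $k\ge2L$. □

## 5. Examples

**Example 11.** Let $c\in[0,1]^E$, and put
$$\omega_v=\sum_{e\ni v}\Big(1-\sqrt{1-c_e^2}\Big).$$
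Splitting every angle equally gives $\sum_u\sin^2\alpha_{vu}=\omega_v/2$. Any splitting satisfies
$$\sin^2\alpha+\sin^2\beta=1-\cos(\alpha+\beta)\cos(\alpha-\beta)\ge1-\cos(\alpha+\beta).$$
Thus $\max_v\omega_v\le2$ is sufficient for (2), and an average of at most two is necessary. If all $\omega_v$ equal $\omega$, the criterion is exactly $\omega\le2$. For entries $\pm\rho$ on a $d$-regular graph with $d\ge2$, this is the familiar bound $\rho\le2\sqrt{d-1}/d$.

**Example 12.** Prescribe independent uniform entries $\pm\rho$ on $G(n,d/n)$, where $0<\rho<1$. Let $\rho_*(d)$ be the reciprocal of $\tau$ for the marks $c\equiv1$. By the cycle conditions of [6], a $k$-cycle is infeasible exactly when it has an odd number of negative entries and $k\arccos\rho<\pi$.

The probability of feasibility therefore tends to zero for $\rho>\rho_*(d)$. For $\rho<\rho_*(d)$ it tends to
$$\exp\Big(-\sum_{3\le k<\pi/\arccos\rho}\frac{d^k}{4k}\Big),$$
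which equals one when $\rho\le1/2$.

**Example 13.** Neither part of (H) can simply be omitted. If every prescribed entry equals $\rho>0$, then $\gamma=\rho$ on every graph with an edge, however large $\|c\|_G$ is. On the complete graph with random entries $\pm\rho$, the extreme eigenvalue of a Wigner matrix gives $\gamma\sim2\rho\sqrt n$, whereas $\|c\|_G\sim\rho\sqrt n/2$.

**Remark 14.** The threshold $\gamma=1$ is also the convergence threshold of the proximal ADM of [1], with penalty $\beta>0$ and proximal parameters greater than $-1/2$. If $\gamma<1$, a multiplier exists and [1, Theorem 5] applies. If $\gamma>1$, every matrix in $S_B$ is at distance at least $\gamma-1$ from $S^n_+$. Successive multipliers then differ by at least $\beta(\gamma-1)$ in Frobenius norm, so the iteration cannot converge.

## 6. Conclusions

On tangle-free patterns with random signs, as specified in (H), the feasibility of (1) is decided, up to a factor $1+o(1)$, by the individual cycles and the angle splitting (2). The criterion also gives the best attainable smallest eigenvalue. When short cycles carry negligible weight, it gives the asymptotic least squares repair of the prescribed entries. For symmetrically distributed data on Erdős–Rényi graphs, it gives the threshold at every fixed average degree, in the form of a variational constant on the Poisson tree.

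The completions of Section 3 exist for all signs, but the matching lower bound in Theorem 7 uses sign symmetry. We have not determined the threshold for asymmetric data, including the unsigned problems of [9, 11], or the behavior at $\tau=1$.
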